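# Optimal rates of convergence for simulated annealing with local steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing for continuous objectives on a compact connected region. Candidates come from a fixed density, bounded above and below on a ball around the current point whose radius is smaller than the diameter of the region. The temperature may be any randomized function of the past. Let $\delta_k$ be non-increasing, with $\inf_k\delta_{2k}/\delta_k>0$. We prove that one cooling rule can make the probability that the current point is not $\varepsilon$-optimal $O(\delta_k)$, for every objective and every $\varepsilon$, if and only if $\sum\delta_k=\infty$. If the rule sees only function values, as in Locatelli's record-based schedule, the exact condition is $(\delta_1+\dots+\delta_n)/\log n\to\infty$. A clock and three memory states then suffice. For such rules we also determine the attainable bounds on the expected time spent outside the $\varepsilon$-optimal set.

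SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; ADAPTIVE COOLING; LOWER BOUNDS

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 90C26; SECONDARY 60J20

## 1. Introduction

This paper determines how fast the current point of an annealing algorithm with local steps can converge, when the cooling schedule is chosen in the best possible way. Section 2 states the question precisely. Sections 3–5 and the appendix answer it. We first recall the background.

Simulated annealing goes back to [8] and [4]. On finite sets, Hajek [7] characterized the decreasing deterministic schedules that converge, and Catoni [3] studied optimal error exponents, which depend on the landscape. On continuous sets, Bélisle [1] proved convergence when any part of the region can be sampled in one step. Locatelli [12] allowed steps confined to a ball. When the optimum value is known, his proof gives a geometric rate. When it is unknown, he ties the temperature to the best value observed so far. He then shows that both the probability of being $\varepsilon$-optimal and the fraction of time spent at such points tend to one, but he gives no rate.

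Later work lets the step radius depend on the record as well [13], and bounds hitting times when the optimum value is known [14]. For annealing diffusions, Tang and Zhou [17] obtain polynomial bounds whose exponents vanish with $\varepsilon$. Choi [5] obtains exponents below $1/2$ for a diffusion tuned by its running minimum. These results concern particular families of schedules. We know of no earlier determination of the best rate over all adaptive schedules.

We determine it under the assumptions of Section 2, for non-increasing rates $\delta_k$ with $\inf\delta_{2k}/\delta_k>0$. The rule must serve all continuous objectives, but the constants in its error bound may depend on the objective and on $\varepsilon$.

- If the rule may use the positions visited, $\delta_k$ is attainable exactly when $\sum\delta_k=\infty$ (Theorem 1).
- If it may use only function values, $\delta_k$ is attainable exactly when $\sum_{k\le n}\delta_k/\log n\to\infty$ (Theorem 3). Thus $1/k$ is impossible, even with unlimited memory, whereas $(\log\log k)/k$ is attained with three memory states and no record.
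- Suppose that a smooth objective in dimension $d$ has a unique non-degenerate interior minimizer, from which some feasible point is more than one step away. At accuracy $k^{-a}$, $0<a<2/d$, the best failure exponent among rules that converge on all smooth objectives is $1-ad/2$ (Theorem 4).

As in [7] and [12], all statements concern the current point. The best *stored* point is a different matter: its failure probability decays geometrically at any fixed positive temperature. See [10] for recent work on methods that return to a stored point.

Several ideas are borrowed. Hiding a narrow well in an unsampled region is a classical argument [16], and Lemma 3 is a version of it. Forced exploration at sparse times goes back to Robbins [15], and the use of a clock with a finite memory to Cover [6]. Our notion of attainable rate follows [2]. The logarithmic threshold resembles those of Lai and Robbins [11] and Kleinberg and Slivkins [9] for bandits, where the logarithm is caused by noise. Here the evaluations are exact. The logarithm arises because function values do not reveal where the algorithm has been, and the main technical step (Lemmas 4 and 5) quantifies this.

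## 2. The main concepts

Let $X\subset\mathbb R^d$, let $f:X\to\mathbb R$ be continuous with minimum $f^*$, and put
$$B_\varepsilon=\{x\in X:f(x)\le f^*+\varepsilon\}.$$
We write $\mu$ for Lebesgue measure and $S(x,r)$ for an open ball. Step $k$ of the algorithm is as follows.

1. Choose a temperature $c_k\in[0,\infty]$.
2. Draw a candidate $y_{k+1}$ from a density $q(x_k,\cdot)$ on $X$.
3. If $f(y_{k+1})\le f(x_k)$, set $x_{k+1}=y_{k+1}$. Otherwise do so with probability $\exp\{(f(x_k)-f(y_{k+1}))/c_k\}$, read as $0$ when $c_k=0$. On rejection set $x_{k+1}=x_k$.

The following assumptions hold throughout.

- (A1) $X$ is compact, connected, and the closure of its interior.
- (A2) $q$ is measurable, $0<q_-\le q(x,y)\le q_+$ for $x,y\in X$ with $|x-y|<R$, and $q(x,y)=0$ otherwise.
- (A3) $\operatorname{diam}X>R$.
- (A4) $x_0$ is uniform on $X$.

(A2) is Assumption 1 of [12]. (A3) says that the steps really are local: if it fails, temperature zero gives a geometric rate. We impose no condition on the set of minimizers.

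A *rule* chooses $c_k$ as a measurable function of $k$, of all past points, candidates and their values, and of auxiliary random numbers. It may depend on $X$ and $q$, but not otherwise on $f$. It is *value-based* if it uses the points and candidates only through their values. Deterministic schedules and the schedule of [12, Section 4] are value-based.

A *rate* is a non-increasing sequence $\delta_k\in(0,1]$, $k\ge1$, with $\inf_k\delta_{2k}/\delta_k>0$. Every rate is bounded below by a multiple of a power of $k$. Put $\Delta_n=\delta_1+\dots+\delta_n$. A rule *attains* the rate if
$$\mathbf P_f(x_k\notin B_\varepsilon)=O(\delta_k)\qquad\text{for every continuous } f \text{ and every }\varepsilon>0 .$$
We also consider the time spent outside $B_\varepsilon$,
$$T_n(\varepsilon)=\#\{1\le k\le n:x_k\notin B_\varepsilon\}.$$

Our lower bounds use only the class $\mathcal F$ of $C^\infty$ objectives with a unique minimizer on $X$. A rule is *consistent* if $\mathbf P_f(x_k\in B_\varepsilon)\to1$ for all $f\in\mathcal F$ and $\varepsilon>0$.

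For comparison, the schedule of [12] uses a temperature $t_k\ge C_0/\log k$ near the record. Let $f\in\mathcal F$ and let $\varepsilon$ be small. From $B_\varepsilon$ the candidate falls in $B_{2\varepsilon}\setminus B_\varepsilon$ with probability bounded below, and is then accepted with probability at least $k^{-2\varepsilon/C_0}$. So the error exponent of that schedule is at most $2\varepsilon/C_0$, and it attains no rate $k^{-\alpha}$ with $\alpha>0$.

We need two elementary lemmas, proved in the appendix. The first adapts Lemmas 5 and 6 of [12]. Let $\xi$ be the Markov chain with transition density $q$, and let $\Pr_x$ be its law when started at $x$.

**Lemma 1.** *Let $Y\subset X$ be compact, with $\mu(Y\cap S(y,r))>0$ for all $y\in Y$ and $r>0$. Suppose that any two points of $Y$ are joined by a finite chain in $Y$ with steps of length at most $R/2$. Then there are $N\ge1$ and $\kappa>0$ such that*
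$$\Pr\nolimits_x(\xi_1,\dots,\xi_N\in Y,\ \xi_N\in A)\ge\kappa\mu(A)$$
*for all $x\in Y$ and all Borel $A\subset Y$.*

Let $v(\varepsilon)$ be the infimum of $\mu(B_\varepsilon\cap S(z,R/2))$ over the global minimizers $z$.

**Lemma 2.** *Let $f$ be continuous.*

(a) *There are $N$ and $\kappa_f>0$ such that $N$ steps at temperature $1$, from any point, end in a given Borel set $A\subset X$ with probability at least $\kappa_f\mu(A)$.*

(b) *We have $v(\varepsilon)>0$ for all $\varepsilon>0$. There is $\gamma>0$ such that $i$ steps at temperature $0$, from any point of $B_\gamma$, end outside $B_\varepsilon$ with probability at most $e^{-q_-v(\varepsilon)i}$.*

## 3. The case of observed positions

Given $f\in\mathcal F$ and a ball $Z=S(z,r)\subset X$, take a smooth $\phi$ with values in $[0,1]$, supported in $Z$, with $\phi(z)=1$. Define
$$f_Z(x)=(1-\phi(x))f(x)+\phi(x)\bigl(f^*-1+|x-z|^2\bigr).$$
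Then $f_Z\in\mathcal F$, its minimum is $f^*-1$, and it equals $f$ outside $Z$. In particular its set $B_{1/2}$ lies in $Z$. When driven by the same random numbers, the runs on $f$ and on $f_Z$ coincide until the first evaluation in $Z$.

**Lemma 3.** *Let the rule be consistent and let $f\in\mathcal F$. If some point of $X$ is at distance greater than $R$ from $B_\varepsilon$, then almost surely $x_k\notin B_\varepsilon$ infinitely often.*

*Proof.* Otherwise, for some $K$, the event $E=\{x_k\in B_\varepsilon\text{ for all }k\ge K\}$ has positive probability. By (A1) there are $M$ disjoint balls in $X$ at distance greater than $R$ from $B_\varepsilon$, where $M>(K+1)/\mathbf P_f(E)$. The points $x_0,y_1,\dots,y_K$ meet at most $K+1$ of them. Hence one of the balls, $Z$, is met with probability less than $\mathbf P_f(E)$.

On $E$, no later candidate lies in $Z$. So with positive probability there is never an evaluation in $Z$. The same then holds for $f_Z$, contradicting consistency. ∎

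**Theorem 1.** *A rate $\delta_k$ is attained by some rule if and only if $\sum\delta_k=\infty$.*

If a summable rate were attained, the rule would be consistent. The Borel–Cantelli lemma would then contradict Lemma 3 for $f(x)=|x-z|^2$, with $z$ an endpoint of a diameter and $\varepsilon$ small. Sufficiency is proved in the appendix, using the following device, which we also need in Section 4.

Let $\sum\delta_k=\infty$, and let positive integers $L_1,L_2,\dots$ be given. A *calendar* consists of successive disjoint epochs. Epoch $j$ begins at a time $n_j$ and is made of consecutive slots of $L_j$ steps. A slot beginning at time $s$ has weight $\delta_s$. The epoch ends with the first slot that brings its total weight to at least $1$. This happens because $\delta_k$ is monotone and not summable, and the total weight is then at most $2$.

In each epoch one slot is chosen, independently of everything else, with probability proportional to its weight. Thus
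$$\mathbf P(\text{the slot beginning at } s\text{ is chosen})\le\delta_s. \tag{1}$$
Our rules search only from the beginning of a chosen slot. Since that slot is random, a search is unlikely to be in progress at any given time.

## 4. The case of observed values

The rule behind Theorem 1 searches until it knows that it has visited every part of $X$. We now show that a value-based rule cannot acquire this knowledge.

Choose interior points $z_0,z_1$ of $X$ and $0<\rho<R/10$ such that $S(z_0,5\rho)\subset X$ and $|z_1-z_0|>R+2\rho$. Put
$$W=S(z_0,\rho),\qquad Y=X\setminus W,\qquad V=Y\cap S(z_0,R+\rho).$$
Fix $f_0\in\mathcal F$ with $0\le f_0\le1$, $f_0(z_0)=0$, and $f_0=1$ on $Y$. Below, $Z\subset X$ is a ball with centre $z_1$ and radius less than $\rho$. A candidate drawn from $W$ lies in $W\cup V$, which is disjoint from $Z$.

For $x\in V$, $w\in W$ and $\ell\ge2$, define
$$H^Z_\ell(x,w)=\int_{(Y\setminus Z)^{\ell-1}}q(x,u_1)q(u_1,u_2)\cdots q(u_{\ell-1},w)\,du_1\cdots du_{\ell-1},$$
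and let $H_1^Z(x,w)=q(x,w)$. Write $H_\ell$ for the same quantity with $Z$ empty. The ratio $H_\ell^Z/H_\ell$ is the probability that an excursion on the plateau $Y$ avoids $Z$, given its length and its two ends.

**Lemma 4.** *For every $\theta>0$ the ball $Z$ can be chosen so that $H^Z_\ell(x,w)\ge e^{-\theta\ell}H_\ell(x,w)$ for all $x\in V$, $w\in W$ and $\ell\ge1$.*

*Proof.* For $\ell=1$ there is nothing to prove. Let $G=\{y:2\rho\le|y-z_0|\le4\rho\}\subset V$. For $x\in V$, the ball of radius $\rho$ centred at $z_0+3\rho(x-z_0)/|x-z_0|$ lies in $G\cap S(x,R)$. Hence
$$\Pr\nolimits_x(\xi_1\in G)\ge\eta:=q_-\mu(W).$$
Also $q(y,w)\ge q_-$ for $y\in G$ and $w\in W$. Define
$$a_\ell=\sup_{x\in Y}\Pr\nolimits_x(\xi_1,\dots,\xi_\ell\in Y),\qquad
b^Z_\ell=\inf_{x\in V}\Pr\nolimits_x(\xi_1,\dots,\xi_\ell\in Y\setminus Z,\ \xi_\ell\in G),$$
and write $b_\ell$ when $Z$ is empty. The sequence $a_\ell$ is non-increasing and submultiplicative. The sequence $b_\ell^Z$ is supermultiplicative, so $b_\ell^Z\ge\eta^\ell$. For $\ell\ge2$,
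$$H_\ell\le q_+a_{\ell-1},\qquad H^Z_\ell\ge q_-b^Z_{\ell-1}. \tag{2}$$

We first compare $b_\ell$ with $a_\ell$. Lemma 1 applies to $Y$. Indeed, the measure condition follows from (A1) and $S(z_0,5\rho)\subset X$. For the chain condition, take a chain in $X$ with steps at most $\rho$, and replace its points in $W$ by a point of $\partial W$. Let $N$ and $\kappa$ be the resulting constants. For $\ell\ge2N$ put
$$I=\int_Y\Pr\nolimits_y(\xi_1,\dots,\xi_{\ell-2N}\in Y)\,dy .$$
Applying Lemma 1 to the first and the last $N$ steps gives $b_\ell\ge\kappa^2\mu(G)I$. Conditioning on the first step gives $a_\ell\le a_{\ell-2N+1}\le q_+I$. Therefore $b_\ell\ge\eta'a_\ell$ for $\ell\ge 2N$, where $\eta'=\kappa^2\mu(G)/q_+$.

Fix $L\ge2N$ with $\eta'/2\ge e^{-\theta L/2}$. Since $b_L^Z\ge b_L-Lq_+\mu(Z)$ and $b_L>0$, every sufficiently small $Z$ satisfies
$$b^Z_L\ge b_L/2\ge e^{-\theta L/2}a_L .$$
Write $\ell-1=jL+i$ with $0\le i<L$. Then
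$$b^Z_{\ell-1}\ge\eta^i(b^Z_L)^j\ge\eta^Le^{-\theta\ell/2}a_L^j\ge\eta^Le^{-\theta\ell/2}a_{\ell-1}.$$
By (2), $H^Z_\ell\ge(q_-/q_+)\eta^Le^{-\theta\ell/2}H_\ell$. This proves the claim for all $\ell>\ell_1$, where $\ell_1$ does not depend on $Z$.

For $2\le\ell\le\ell_1$ we have $H_\ell-H^Z_\ell\le\ell_1q_+^2\mu(Z)$, while $H^Z_\ell\ge q_-\eta^{\ell_1}$. Shrinking $Z$ further gives $H_\ell^Z\ge e^{-\theta}H_\ell$ in this range too. ∎

Let $A_{n,m}$ be the event that $x_0\in W$, $x_n\in W$, and at most $m$ of the points $x_1,\dots,x_n$ lie in $Y$.

**Lemma 5.** *Let $\theta$ and $Z$ be as in Lemma 4. For every value-based rule and all $n,m$,*
$$\mathbf P_{f_0}(A_{n,m},\ \text{no evaluation in }Z\text{ up to time }n)\ge e^{-\theta m}\,\mathbf P_{f_0}(A_{n,m}).$$

*Proof.* Condition on the auxiliary random numbers of the rule. A run up to time $n$ is described by $x_0,y_1,\dots,y_n$ and the $n$ decisions to accept or reject. Its density is
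$$\mu(X)^{-1}\,\Psi\,\prod_{k<n}q(x_k,y_{k+1}),$$
where $\Psi$ is the product of the probabilities of those decisions. Because the rule is value-based, $\Psi$ depends only on the decisions and the observed values.

On $A_{n,m}$ the visits to $Y$ form excursions $x_s,\dots,x_{s+\ell-1}\in Y$, with $x_{s-1},x_{s+\ell}\in W$ and hence $x_s\in V$. Every candidate drawn from $Y$ is accepted at every temperature, since $f_0$ is maximal there. Hold the following data fixed:

- $x_0$ and the times occupied by the excursions;
- all candidates drawn from $W$, and the decisions about them;
- the points at which the excursions return to $W$.

The remaining variables are the points $x_{s+1},\dots,x_{s+\ell-1}$ of the excursions. They all have value $1$, so $\Psi$ does not depend on them. Integrating them out, each excursion contributes the factor $H_\ell(x_s,x_{s+\ell})$.

Only these variables can lie in $Z$. Excluding evaluations in $Z$ therefore replaces each factor by $H^Z_\ell(x_s,x_{s+\ell})$. The lengths $\ell$ sum to at most $m$, so by Lemma 4 the product is multiplied by at least $e^{-\theta m}$. Integrate over the fixed data and the auxiliary random numbers. ∎

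We can now prove the main lower bound. In it, $T_n$ stands for $T_n(1/2)$, computed for the objective shown.

**Theorem 2.** *There is $p>0$ with the following property. For every $\theta>0$ there is $g\in\mathcal F$ such that, for every value-based rule and every $n$ with $\mathbf E_{f_0}T_n\le pn$,*
$$\mathbf E_gT_n\ge pn\,\exp(-\theta\,\mathbf E_{f_0}T_n).$$

*Proof.* Let $p_0=\mu(W)/\mu(X)$ and $p=p_0/8$. Take $Z$ from Lemma 4 with $\theta p_0/4$ in place of $\theta$, and let $g=(f_0)_Z$.

Put $t=\mathbf E_{f_0}T_n\le pn$ and $m=4t/p_0$. Every visit to $Y$ at times $1,\dots,n$ is counted in $T_n$. So there is an integer $n'\in[n/2,n]$ with
$$\mathbf P_{f_0}(x_{n'}\in Y)\le2t/n\le p_0/4.$$
Markov's inequality gives $\mathbf P_{f_0}(T_n>m)\le p_0/4$. Hence $\mathbf P_{f_0}(A_{n',m})\ge p_0/2$.

By Lemma 5, with probability at least $(p_0/2)e^{-\theta t}$ there is no evaluation in $Z$ up to time $n'$. This event has the same probability under $g$, and there it forces $T_n\ge n/2$. ∎

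Taking $\theta=1$, we see that $\mathbf E_{f_0}T_n=o(\log n)$ forces $\mathbf E_gT_n\ge n^{1-o(1)}$. A logarithmic cost therefore remains even if the rule is told that the objective is one of these two functions.

We turn to a matching rule. Suppose that $\Delta_n/\log n\to\infty$. Use a calendar with $L_j=2^j$, $n_1=1$, and no gaps between epochs. By monotonicity, the sum of $\delta_k$ over epoch $j$ is at most $2L_j$. Thus
$$\Delta_k\le4L_j\quad\text{for }k<n_{j+1},\qquad\text{and}\qquad L_j\le2n_j. \tag{3}$$
The first inequality gives $\log n_{j+2}=o(L_j)$, so that
$$m_j:=(L_j/\log n_{j+2})^{1/2}\to\infty .$$

*The three-state rule.* Let the chosen slot of epoch $j$ begin at $s$. Starting at $s$, search at temperature $1$. Stop at the first time $s+i$ at which
$$f(x_{s+i})\le m_j(2i/L_j-1),$$
or at time $s+L_j$ if that comes first. At all other times use temperature $0$.

The rule needs only the clock, the current value, and one of three states: *waiting*, *searching* and *done*. The state is reset to waiting when an epoch begins. At the beginning of a slot, waiting changes to searching with probability equal to the weight of that slot divided by the total weight of the slots of the epoch not yet completed. Searching changes to done when the search stops.

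**Lemma 6.** *For every continuous $f$ there is $C$ such that the three-state rule satisfies, for all $k\ge1$ and $\varepsilon>0$,*
$$\mathbf P_f(x_k\notin B_\varepsilon)\le C\delta_k\Bigl(1+\frac1{v(\varepsilon)\Delta_k}\Bigr)+e^{-q_-v(\varepsilon)k/2}. \tag{4}$$

*Proof.* The constants $C,c>0$ below do not depend on $j$, $k$ or $\varepsilon$. It is enough to treat large $k$. Take $\gamma$ from Lemma 2, and say that a search *fails* if it stops outside $B_\gamma$.

For large $j$, the threshold in a slot of epoch $j$ stays in $[f^*+\gamma/2,f^*+\gamma]$ for at least $\gamma L_j/(4m_j)-1$ consecutive times. A search that fails is running, and is outside $B_{\gamma/2}$, at all these times. Apply Lemma 2(a) to blocks of $N$ steps. Given the calendar, the search of epoch $j$ fails with probability at most
$$Ce^{-cL_j/m_j}=Cn_{j+2}^{-cm_j}.$$

Let $k$ lie in epoch $j$. Since $k<n_{j+1}$, $m_j\to\infty$, and $\delta_k$ is bounded below by a multiple of a power of $k$, the searches of epochs $j-1$ and $j$ each fail with probability at most $C\delta_k$.

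Let $\sigma$ be the last beginning of a chosen slot with $\sigma\le k$. It lies in one of these two epochs. Write $L(s)$ for the length of the slot beginning at $s$, and put $\lambda=q_-v(\varepsilon)$. The steps from $\sigma+L(\sigma)$ to $k-1$ are taken at temperature $0$. So Lemma 2(b) gives
$$\mathbf P_f(x_k\notin B_\varepsilon)\le C\delta_k+\sum_s\mathbf P(\sigma=s)\,e^{-\lambda(k-s-L(s))^+}.$$

If $s\le k/6$, then (3) gives $k-s-L(s)\ge k/2$. These terms contribute at most $e^{-\lambda k/2}$.

If $s>k/6$, then $\mathbf P(\sigma=s)\le\delta_s\le C\delta_k$, by (1) and the definition of a rate. The possible values of $s$ are at least $L_j/2$ apart, and $L(s)\le L_j$. These terms therefore contribute at most
$$C\delta_k\sum_{i\ge0}e^{-\lambda(i-2)^+L_j/2}\le C\delta_k\Bigl(3+\frac2{\lambda L_j}\Bigr).$$
Finally, $L_j\ge\Delta_k/4$ by (3). ∎

The next theorem gives the best possible forms of Theorems 3 and 2 of [12], respectively, for value-based rules that serve all continuous objectives.

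**Theorem 3.** (a) *A rate $\delta_k$ is attained by some value-based rule if and only if $\Delta_n/\log n\to\infty$. In that case the three-state rule attains it.*

(b) *Let $h_n>0$. Some value-based rule satisfies $\mathbf E_fT_n(\varepsilon)=O(h_n)$ for every continuous $f$ and every $\varepsilon>0$ if and only if $h_n/\log n\to\infty$.*

*Proof.* We begin with necessity in (b). Suppose that $\mathbf E_{f_0}T_n\le Ch_n$, and that $h_n\le K\log n$ for infinitely many $n$. Apply Theorem 2 with $\theta=1/(2CK)$. For all large $n$ in that subsequence, $\mathbf E_gT_n\ge p\sqrt n$. This contradicts $\mathbf E_gT_n=O(h_n)$.

Necessity in (a) follows by taking $h_n=\Delta_n$. Sufficiency in (a) follows from Lemma 6.

For sufficiency in (b), put
$$\beta_k=\inf_{n\ge k}\frac{h_n}{\log(n+1)},\qquad \delta_k=\min\Bigl\{1,\ \min_{j\le k}\frac{\beta_j}{j}\Bigr\}.$$
Then $\delta_k$ is non-increasing, while $k\delta_k$ is non-decreasing and tends to infinity. So $\delta_k$ is a rate with $\Delta_n/\log n\to\infty$. Moreover $\Delta_n\le\beta_n(1+\log n)=O(h_n)$. Apply (a) and sum over $k$. ∎

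## 5. The case of shrinking accuracy

Each exploration gives up the accuracy already gained, and regaining it takes time. This leads to a second obstruction, valid for all consistent rules.

**Lemma 7.** *Let the rule be consistent. Let $f\in\mathcal F$, and suppose that some point of $X$ is at distance greater than $R$ from its minimizer. If $\varepsilon_k\downarrow0$ and $\mathbf P_f(x_k\in B_{\varepsilon_k})\to1$, then*
$$\sum_k\mu(B_{\varepsilon_k})\,\mathbf P_f(x_k\notin B_{\varepsilon_k})=\infty .$$

*Proof.* By Lemma 3, almost surely $x_k\notin B_{\varepsilon_k}$ infinitely often. By hypothesis, almost surely $x_k\in B_{\varepsilon_k}$ infinitely often. Hence the event
$$\{x_k\notin B_{\varepsilon_k},\ x_{k+1}\in B_{\varepsilon_{k+1}}\}$$
occurs infinitely often. It requires $y_{k+1}\in B_{\varepsilon_k}$, so its probability is at most $q_+\mu(B_{\varepsilon_k})\mathbf P_f(x_k\notin B_{\varepsilon_k})$. Apply the Borel–Cantelli lemma. ∎

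**Theorem 4.** *Let $f$ be as in Lemma 7, with its minimizer in the interior of $X$ and a positive definite Hessian there. Let $0<a<2/d$. The three-state rule with $\delta_k=\log(k+2)/(k+2)$ satisfies*
$$\mathbf P_f\bigl(f(x_k)>f^*+k^{-a}\bigr)=O\bigl(k^{-(1-ad/2)}\bigr).$$
*No consistent rule, value-based or not, makes this probability $O(k^{-b})$ with $b>1-ad/2$.*

*Proof.* For small $\varepsilon$, $v(\varepsilon)=\mu(B_\varepsilon)$, and this is of exact order $\varepsilon^{d/2}$. Since $\Delta_k\ge k\delta_k$ and $e^{-u}\le1/u$, the right side of (4) is at most a constant times $\delta_k+1/(kv(\varepsilon))$. Taking $\varepsilon=k^{-a}$ gives the first claim. An exponent $b>1-ad/2$ would make the series in Lemma 7 converge. ∎

## 6. Conclusion

With global steps, or with local steps and a known optimum value, the failure probability of simulated annealing can decay geometrically. We have shown that with local steps and an unknown optimum value it cannot be summable for all objectives, whatever the cooling rule. Theorems 1 and 3 identify the attainable rates exactly. Seeing positions lowers the threshold for $\sum_{k\le n}\delta_k$ from $\log n$ to a constant. Among value-based rules, neither the record nor the whole history gives a better rate than three states and a clock.

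The constants in our upper bounds depend on the objective and may be very large; the rules serve to show that the lower bounds are sharp. The logarithmic lower bound is proved for a fixed candidate density, on an objective with a plateau. We do not claim it for every objective. We also leave open whether two memory states are enough.

## Appendix. Proofs of Lemmas 1 and 2 and of sufficiency in Theorem 1

*Proof of Lemma 1.* Cover $Y$ by finitely many sets $Y_i=Y\cap S(u_i,R/8)$ with $u_i\in Y$. Join $i$ to $j$, allowing $i=j$, when $|u_i-u_j|<3R/4$. In that case $q\ge q_-$ on $Y_i\times Y_j$. The chain condition makes this graph connected. Since it has loops, there is $N$ such that any two vertices are joined by a walk of exactly $N$ edges. Integrating along such a walk gives the claim with $\kappa=q_-^N(\min_i\mu(Y_i))^{N-1}$. ∎

*Proof of Lemma 2.* (a) Apply Lemma 1 to $X$. At temperature $1$, each candidate is accepted with probability at least $\exp(f^*-\max f)$.

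(b) By uniform continuity there is $r\le R/2$ such that $X\cap S(z,r)\subset B_\varepsilon$ for every minimizer $z$. Cover $X$ by finitely many balls of radius $r/2$ centred in $X$. Each meets $X$ in positive measure, and $S(z,r)$ contains one of them. Hence $v(\varepsilon)>0$.

By compactness there is $\gamma>0$ such that every point of $B_\gamma$ is at distance less than $R/2$ from a minimizer. At temperature $0$ the algorithm never leaves $B_\gamma$ or $B_\varepsilon$. From $B_\gamma\setminus B_\varepsilon$ it enters $B_\varepsilon$ in one step with probability at least $q_-v(\varepsilon)$. ∎

*Proof of sufficiency in Theorem 1.* For each $j$, cover $X$ by finitely many cells $U_{j,i}$, each the intersection of $X$ with a ball of radius $1/j$ centred in $X$. Put
$$L_j=\Bigl\lceil\sum_i1/\mu(U_{j,i})\Bigr\rceil.$$
Use a calendar with these slot lengths, leaving gaps between epochs so that $n_j\ge L_j^2$.

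Search $j$ starts at the beginning of the chosen slot of epoch $j$ and runs at temperature $1$. It waits for a visit to $U_{j,1}$, then for a visit to $U_{j,2}$, and so on, noting one value in each cell. It then waits for a visit to the cell with the least noted value, and stops. A search may outlast its slot, and is abandoned if the next search starts. Outside searches the temperature is $0$.

Let $\omega$ be the modulus of continuity of $f$. A completed search $j$ stops at a value of at most $f^*+2\omega(2/j)$. So there is $j_0$ such that every completed search with $j\ge j_0$ stops in $B_\gamma$.

Let $\tau_j$ be the duration of search $j$ if it is not abandoned. By Lemma 2(a), its expected remaining duration is at every moment at most $2NL_j/\kappa_f$. Applying Markov's inequality in successive blocks gives $\mathbf P(\tau_j>t)\le2e^{-ct/L_j}$, with $c>0$ independent of $j$.

Fix $\varepsilon$, and let $k$ be later than epoch $j_0$. Let $\sigma\le k$ be the last start of a search. Suppose that $\sigma=s$ lies in epoch $j$. Either $\tau_j>(k-s)/2$, or at least $(k-s)/2$ steps have been taken at temperature $0$ from $B_\gamma$. Given the calendar, Lemma 2(b) therefore yields
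$$\mathbf P_f(x_k\notin B_\varepsilon\mid\text{calendar})\le3e^{-c'(k-s)/L_j},$$
where $c'>0$ does not depend on $j$, $s$ or $k$.

Now average over the calendar. Since $L_j\le\sqrt k$, the values $s<k/2$ contribute at most $3e^{-c'\sqrt k/2}=O(\delta_k)$. The time $\sigma$ belongs to one of the last two epochs begun by time $k$. In each of them, by (1), the values $s\ge k/2$ contribute at most
$$3\,\delta_{\lceil k/2\rceil}\sum_{i\ge0}e^{-c'i}=O(\delta_k).$$
Hence the rule attains $\delta_k$. ∎
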